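\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,booktabs,algorithm,cite,pifont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\op}{\operatorname}
\newcommand{\EEk}[1]{\EE[#1\,|\,\mc F_k]}
\newcommand{\fineass}{\hfill$\square$}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{\LARGE \bf Distributed stochastic generalized Nash equilibrium seeking\\ with one sample and without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms that share a regulated market with random demand face a stochastic generalized Nash equilibrium problem (SGNEP). Fabiani and Franci showed that a distributed Tikhonov scheme with one sample per iteration reaches an equilibrium almost surely, provided that the pseudogradient is monotone and Lipschitz continuous. We obtain the same conclusion without either property. It suffices that the pseudogradient is continuous with at most linear growth, and that one point satisfies Minty's inequality on the feasible set. Nothing is asked of the other equilibria. Our algorithm replaces the fixed center of the Tikhonov term by local anchors, each of which moves only when its agent gets too far from it. A variant converges under the weak Minty condition. For Lipschitz games on bounded sets, the average equilibrium gap over $K$ iterations is of order $K^{-1/4}$ up to logarithms. Finally, a two-firm example shows that the Tikhonov scheme itself can fail once monotonicity is dropped.
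\end{abstract}

\section{Introduction}
Ride-hailing platforms choose prices and fleet sizes before the demand is known, and regulators cap these choices at the level of the whole market. Each firm thus minimizes an expected cost under constraints that it shares with the others, which gives a stochastic generalized Nash equilibrium problem (SGNEP) \cite{fabiani2022}. Since the firms keep their data private and observe the demand one realization at a time, one would like to compute a stochastic generalized Nash equilibrium (SGNE) through local operations and a single sample per iteration.

Distributed methods usually attach multipliers to the shared constraints and solve a monotone inclusion \cite{yi2019}. For monotone games, the noise can be handled by growing batches, as in the stochastic relaxed forward-backward (SRFB) algorithm \cite{franci2022}; see \cite{tao2025} for complexity guarantees. Building on \cite{koshal2013}, Fabiani and Franci \cite[Th.~1]{fabiani2022} showed that one sample is enough: their Tikhonov (Tik) scheme converges almost surely (a.s.) if the pseudogradient is monotone and Lipschitz continuous. More recent work gives last-iterate rates for single-sample methods \cite{kim2026}, and removes Lipschitz continuity when the pseudogradient is known exactly \cite{tatarenko2026}. Both results retain monotonicity.

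A classical weaker hypothesis is the existence of a Minty solution, i.e., a feasible $\bs x^\circ$ such that the pseudogradient $\FF$ satisfies $\langle\FF(\bs x),\bs x-\bs x^\circ\rangle\ge0$ at all feasible $\bs x$. Using it raises three difficulties.

First, the property can be lost when multipliers are added. The mini-batch methods for pseudomonotone problems \cite{iusem2017,bot2021} project onto the whole feasible set, which is not a local operation.

Second, with a fixed number of samples, the a.s. convergence results that we know need either some additional strictness \cite{kannan2019,yoon2026} or an unconstrained Lipschitz problem in which \emph{every} solution is a Minty solution \cite{hsieh2020,hsieh2022}.

Third, if only one solution has the Minty property, the iterates may approach the solution set without converging, even in the absence of noise (\S\ref{sec_examples}). Accordingly, results under the Minty or weak Minty condition typically bound a residual \cite{diakonikolas2021,alacaoglu2024,alacaoglu2026}, and give convergence of the iterates when all solutions, or the cluster points, satisfy the condition \cite{trandinh2026}. Ye and He \cite{ye2015} do obtain convergence from a single Minty solution. Their method is centralized, runs a line search on exact values of $\FF$, and projects onto the feasible set intersected with a growing list of halfspaces.

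Table~\ref{table_algo} compares these results with ours, which are the following.
\begin{itemize}
\item We give a distributed algorithm with one sample per iteration that converges a.s. to a SGNE if $\FF$ is continuous, grows at most linearly and has one Minty solution (Theorem~\ref{th_main}). This covers the games of \cite[Th.~1]{fabiani2022}, and no problem constant is needed for tuning.
\item A variant converges a.s. if there is one weak Minty solution. For an $\ell_\FF$-Lipschitz pseudogradient, every weak Minty parameter below $1/\ell_\FF$ is allowed (Theorem~\ref{th_weak}).
\item For Lipschitz games on bounded sets, we bound the average equilibrium gap and constraint violation of the first algorithm by $O(K^{-1/4}\log^6K)$ (Theorem~\ref{th_rate}).
\end{itemize}
To our knowledge, Theorems~\ref{th_main} and~\ref{th_weak} are new even for centralized problems without coupling constraints. In \S\ref{sec_examples} we use the market of \S\ref{sec_app} to show that the algorithm of \cite{fabiani2022} does have to be changed.

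\begin{table}[t]
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llccc}
\toprule
 & \textsc{Hypothesis} & \textsc{Lipschitz} & \textsc{Coupl.} & \textsc{Samples}\\
\midrule
SRFB \cite{franci2022} & monotone & yes & \cmark & growing\\
Tik \cite{fabiani2022} & monotone & yes & \cmark & 1\\
\cite{bot2021} & pseudomonotone & yes & \xmark & growing\\
\cite{hsieh2022} & all solutions Minty & yes & \xmark & 1\\
\cite{ye2015} & one Minty & no & \xmark & exact $\FF$\\
Alg.~\ref{algo_1} & one Minty & no & \cmark & 1\\
Alg.~\ref{algo_2} & one weak Minty & one-sided & \cmark & 1\\
\bottomrule
\end{tabular}
\caption{Methods with convergent iterates. The mark \cmark\ means that coupling constraints are handled by local operations.}\label{table_algo}
\end{table}

\subsection{Notation and Preliminaries}
\paragraph{Notation}
The norm $\|\cdot\|$ is Euclidean, $\BB(v,r)$ is the closed ball with center $v$ and radius $r$, $\mathbf 1$ is a vector of ones, and $[\cdot]_+$ is the componentwise positive part. For a closed convex set $\mc C$, we write $\op{proj}_{\mc C}$ for the projection and $\op N_{\mc C}$ for the normal cone. The letter $C$ stands for positive deterministic constants that do not depend on the iteration and may change from line to line.

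\paragraph{Operator theory}
A mapping $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$, and $\sigma$-strongly monotone, $\sigma>0$, if $F-\sigma\op{Id}$ is monotone. It is pseudomonotone if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$. Hoffman's bound \cite{hoffman1952} states that for every matrix $A$ there is $H$ such that $\op{dist}(z,\{z':Az'\le b\})\le H\|[Az-b]_+\|$, for all $z$ and all $b$ that make this set nonempty.

\paragraph{Graph theory}
The agents $\mc I=\{1,\dots,N\}$ communicate over a graph with weights $w_{ij}\ge0$ and Laplacian $L$. We put $\mathbf L=L\otimes\op{Id}_m$, so that $(\mathbf L\bs z)_i=\sum_jw_{ij}(z_i-z_j)$, and denote its pseudoinverse by $\mathbf L^\dagger$.

\paragraph{Stochastic setting}
Given a filtration $(\mc F_k)$, we use the Robbins--Siegmund theorem \cite{robbins1971}: if nonnegative adapted sequences satisfy
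$$\EEk{W_{k+1}}\le(1+\eta_k)W_k-\psi_k+\chi_k$$
and $\sum_k(\eta_k+\chi_k)<\infty$ a.s., then a.s. $W_k$ converges and $\sum_k\psi_k<\infty$. We also use two standard facts. A series of nonnegative adapted terms converges a.s. if the series of their conditional means does. A series of martingale differences converges a.s. if the series of their conditional variances does.

\section{Ride-hailing firms with increasing returns}\label{sec_app}
A stylized market shows how monotonicity can fail. Two firms operate consecutive legs of a trip, with fleet sizes $x_1,x_2\in[1/2,2]$. A trip needs a vehicle from each firm, so the revenue of each is proportional to $x_1x_2$. The city caps the total fleet. The problem reads as
\begin{equation}\label{eq_market}
\forall i\in\{1,2\}:\ \begin{cases}\min_{x_i\in[1/2,2]}&\EE[-x_1x_2+\xi_ix_i]\\ \text{ s.t. }&x_1+x_2\le2,\end{cases}
\end{equation}
where the cost shocks $\xi_i$ are independent and uniform on $[-1,1]$.

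Each cost is linear in the firm's own decision. The pseudogradient $\FF(\bs x)=-\op{col}(x_2,x_1)$ is not monotone, as it decreases along $\mathbf 1$. It is pseudomonotone, being a positive multiple of the gradient of $-\log x_1-\log x_2$. For a feasible $\bs x$ with $t=x_1+x_2$, we have
$$\langle\FF(\bs x),\bs x-\mathbf 1\rangle=t-2x_1x_2\ge t-t^2/2\ge0,$$
and the left side vanishes only at $\bs x=\mathbf 1$. Hence $\mathbf 1$ is a Minty solution and the only variational equilibrium, with multiplier $1$. The inequality fails at $\bs x=(1+\varepsilon)\mathbf 1$ for every $\varepsilon>0$. An algorithm with infeasible iterates therefore cannot rely on it at every step.

\section{Stochastic generalized Nash equilibrium problem}\label{sec_game}
In general, we consider the game
\begin{equation}\label{eq_game}
\forall i\in\mc I:\ \begin{cases}\min_{x_i\in\Omega_i}&\JJ_i(x_i,\bs x_{-i})\coloneqq\EE[J_i(x_i,\bs x_{-i},\xi)]\\ \text{ s.t. }&g(\bs x)\le0,\end{cases}
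\end{equation}
with $\Omega_i\subseteq\RR^n$, $\bs\Omega=\prod_i\Omega_i$ and feasible set $\bs{\mc X}=\{\bs x\in\bs\Omega:g(\bs x)\le0\}$.

\begin{assumption}[Constraint qualification]\label{ass_slater}
The sets $\Omega_i$ are closed and convex, and $g(\check{\bs x})\le-\vartheta\mathbf 1$ for some $\check{\bs x}\in\bs\Omega$ and $\vartheta>0$.\fineass
\end{assumption}

\begin{assumption}[Separable constraints]\label{ass_g}
We have $g(\bs x)=\sum_ig_i(x_i)$, where each $g_i:\RR^n\to\RR^m$ is differentiable, componentwise convex and $\ell_g$-Lipschitz continuous.\fineass
\end{assumption}

\begin{assumption}[Cost functions]\label{ass_cost}
Each $\JJ_i(\cdot,\bs x_{-i})$ is convex and differentiable. The pseudogradient $\FF=\op{col}((\nabla_{x_i}\JJ_i)_{i\in\mc I})$ is continuous on $\bs\Omega$, and $\|\FF(\bs x)\|\le C(1+\|\bs x\|)$ there.\fineass
\end{assumption}

The growth bound is automatic if $\bs\Omega$ is bounded or $\FF$ is Lipschitz continuous. A variational equilibrium (v-SGNE) is a point $\bs x^*\in\bs{\mc X}$ such that
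\begin{equation}\label{eq_svi}
\langle\FF(\bs x^*),\bs p-\bs x^*\rangle\ge0\quad\text{for all }\bs p\in\bs{\mc X}.
\end{equation}
By convexity of the costs, no agent gains from a feasible unilateral deviation at such a point. The next assumption takes the place of monotonicity.

\begin{assumption}[One Minty solution]\label{ass_minty}
There is $\bs x^\circ\in\bs{\mc X}$ such that $\langle\FF(\bs x),\bs x-\bs x^\circ\rangle\ge0$ for all $\bs x\in\bs{\mc X}$.\fineass
\end{assumption}

It holds if \eqref{eq_svi} has a solution and $\FF$ is monotone, or only pseudomonotone, on $\bs{\mc X}$. It also holds in potential games whose potential is nondecreasing along the feasible segments that leave a minimizer, e.g., a quasiconvex or star-convex one.

\begin{assumption}[Graph connectivity]\label{ass_graph}
The weights $w_{ij}$ are symmetric and define a connected graph.\fineass
\end{assumption}

As in \cite{yi2019}, agent $i$ holds an auxiliary variable $z_i\in\RR^m$. We write $u_i=(x_i,z_i)$, $\bs u=(\bs x,\bs z)$ and $G(\bs x)=\op{col}((g_i(x_i))_{i\in\mc I})$, and define
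$$h(\bs u)=G(\bs x)+\mathbf L\bs z,\qquad T(\bs p)=(\bs p,-\mathbf L^\dagger G(\bs p)).$$
The mapping $T$ is Lipschitz continuous and appears only in the analysis. The range of $\mathbf L$ consists of the vectors whose blocks sum to zero, so
\begin{equation}\label{eq_lift}
\textstyle\sum_ih_i(\bs u)=g(\bs x),\qquad h_i(T(\bs p))=g(\bs p)/N\quad\forall i\in\mc I.
\end{equation}
Thus $g(\bs x)\le0$ if and only if the local constraints $h_i(\bs x,\bs z)\le0$ hold for some $\bs z$.

\section{Distributed stochastic relaxation with moving anchors}\label{sec_algo}
An iteration has two parts. They use step sizes $\alpha_k$, radii $\rho_k$, margins $\delta_k$ and integers $M_k$, specified in Assumption~\ref{ass_step}. We put $\beta_k=1/\rho_k$.

In the \emph{forward step}, agent $i$ moves against a direction $f_i^k$ and reduces the violation of the local constraints:
\begin{equation}\label{eq_forward}
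\begin{aligned}
\lambda_i^k&=\big[g_i(x_i^k)+\textstyle\sum_jw_{ij}(z_i^k-z_j^k)+\delta_k\mathbf 1\big]_+,\\
\tilde x_i^k&=\op{proj}_{\Omega_i}\big(x_i^k-\alpha_kf_i^k-\beta_k\nabla g_i(x_i^k)^\top\lambda_i^k\big),\\
\tilde z_i^k&=z_i^k-\beta_k\textstyle\sum_jw_{ij}(\lambda_i^k-\lambda_j^k).
\end{aligned}
\end{equation}
Neighbors exchange first $z_j^k$ and then $\lambda_j^k$. Unlike a multiplier, $\lambda_i^k$ is recomputed from scratch at every iteration. We write $\tilde u_i^k=(\tilde x_i^k,\tilde z_i^k)$.

The \emph{anchor step} needs no communication. It acts on a local variable $s_i$, for which a new value $\tilde s_i^k$ has been proposed. For $l\ge1$, let
$$r_l=2^{-l},\qquad\mu_l=\frac1{l(l+1)},\qquad\text{so that }\textstyle\sum_l\mu_l=1.$$
Agent $i$ has anchors $c_{i,l}$, all initialized at $s_i^0$. Given a gain $\gamma_k\in(0,1]$, it computes
\begin{equation}\label{eq_anchor}
\begin{aligned}
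v_i^k&=\op{proj}_{\BB(s_i^0,\rho_k)}(\tilde s_i^k),\\
b_{i,l}^k&=\op{proj}_{\BB(v_i^k,r_l)}(c_{i,l}^k)-c_{i,l}^k\quad(l\le M_k),\\
c_{i,l}^{k+1}&=c_{i,l}^k+\gamma_kb_{i,l}^k,\\
s_i^{k+1}&=v_i^k-\gamma_k\textstyle\sum_l\mu_lb_{i,l}^k,
\end{aligned}
\end{equation}
with $b_{i,l}^k=0$ for $l>M_k$. Only $M_k$ anchors have to be stored. Anchor $l$ stays still while the agent is within distance $r_l$ of it. Otherwise it is dragged along, and the agent is pulled back by $\mu_l$ times the anchor's displacement.

Algorithm~\ref{algo_1} combines the two steps. As in \cite{fabiani2022}, agent $i$ observes the decisions that enter its cost and draws one sample $\xi_i^k$ to form $\hat F_i^k=\nabla_{x_i}J_i(\bs x^k,\xi_i^k)$.

\begin{algorithm}[t]
\caption{Distributed relaxation with moving anchors}\label{algo_1}
\smallskip
\textbf{Initialization}: $u_i^0\in\Omega_i\times\RR^m$.\\
\textbf{Iteration} $k$: Agent $i$ performs
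\begin{enumerate}
\item the forward step \eqref{eq_forward} with $f_i^k=\hat F_i^k$;
\item the anchor step \eqref{eq_anchor} on the variable $s_i=u_i$, with $\tilde s_i^k=\tilde u_i^k$ and $\gamma_k=1$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}
Initial points and parameters are deterministic. Let $\mc F_k$ be generated by the samples drawn before iteration $k$, and let $\Delta^k=\op{col}((\hat F_i^k)_{i\in\mc I})-\FF(\bs x^k)$.

\begin{assumption}[Parameters]\label{ass_step}
The sequences $\rho_k\ge1$ and $M_k\ge1$ are nondecreasing and unbounded, $\delta_k\ge0$ is nonincreasing with limit $0$, $\alpha_k>0$, and
$$\textstyle\sum_k\alpha_k=\infty,\qquad\sum_k(\rho_k^5\alpha_k^2+\rho_k\alpha_k\delta_k)<\infty.\eqno\square$$
\end{assumption}

\begin{assumption}[Stochastic error]\label{ass_error}
A.s., $\EEk{\Delta^k}=0$ and $\sum_k\alpha_k^2\EEk{\|\Delta^k\|^2}<\infty$.\fineass
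\end{assumption}

The summability requirement is the second of the two conditions in \cite[Ass.~8]{fabiani2022}. We begin with one lemma for each step. Let $\nu_k=\|[g(\bs x^k)]_+\|_\infty$.

\begin{lemma}\label{lem_forward}
Let Assumptions \ref{ass_slater}, \ref{ass_g}, \ref{ass_graph} and \ref{ass_step} hold, and let $\bs x^k\in\bs\Omega$.
\begin{enumerate}
\item[(i)] We have $\nu_k\le\sqrt N\|\bs\lambda^k\|$, and $\|\bs\lambda^k\|\ge\delta_k$ if $\nu_k>0$. Moreover, $\check{\bs x}^k\coloneqq(\vartheta\bs x^k+\nu_k\check{\bs x})/(\vartheta+\nu_k)\in\bs{\mc X}$.
\item[(ii)] For all $k$ beyond a deterministic index, and all $\bs q=(\bs p,\bs z)$ with $\bs p\in\bs\Omega$ and $h(\bs q)\le-\delta_k\mathbf 1$,
\begin{multline*}
\|\tilde{\bs u}^k-\bs q\|^2\le\|\bs u^k-\bs q\|^2-\beta_k\|\bs\lambda^k\|^2\\
-2\alpha_k\langle\bs f^k,\bs x^k-\bs p\rangle+2\alpha_k^2\|\bs f^k\|^2.
\end{multline*}
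\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq_lift}, $g(\bs x^k)+N\delta_k\mathbf 1\le\sum_i\lambda_i^k$. If $\nu_k>0$, this gives $\nu_k+N\delta_k\le\sqrt N\|\bs\lambda^k\|$, and both bounds follow. Convexity gives $g(\check{\bs x}^k)\le0$.

(ii) Let $\bs d=\nabla h(\bs u^k)^\top\bs\lambda^k=(\nabla G(\bs x^k)^\top\bs\lambda^k,\mathbf L\bs\lambda^k)$. Then $\|\bs d\|^2\le B\|\bs\lambda^k\|^2$ with $B=\ell_g^2+\|L\|^2$. Since $h$ is componentwise convex and $\bs\lambda^k\ge0$,
\begin{align*}
\langle\bs d,\bs u^k-\bs q\rangle&\ge\langle\bs\lambda^k,h(\bs u^k)-h(\bs q)\rangle\\
&\ge\langle\bs\lambda^k,h(\bs u^k)+\delta_k\mathbf 1\rangle=\|\bs\lambda^k\|^2.
\end{align*}
The point $\tilde{\bs u}^k$ is the projection of $\bs u^k-\alpha_k(\bs f^k,0)-\beta_k\bs d$ onto $\bs\Omega\times\RR^{Nm}$, which contains $\bs q$. Expanding the square proves the claim whenever $2B\beta_k\le1$.
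\end{proof}

For the anchor step, we stack the variables over the agents and define
\begin{align*}
V_k(\bs q)&=\|\bs s^k-\bs q\|^2+\textstyle\sum_{l\ge1}\mu_l\|\bs c_l^k-\bs q\|^2,\\
D_k&=2\textstyle\sum_{l\ge1}\mu_lr_l\|\bs c_l^{k+1}-\bs c_l^k\|.
\end{align*}

\begin{lemma}\label{lem_anchor}
In \eqref{eq_anchor}, the points $s_i^{k+1}$ and $c_{i,l}^{k+1}$ lie in the convex hull of $s_i^0,v_i^0,\dots,v_i^k$. If $\|\bs q-\bs s^0\|\le\rho_k$, then
$$V_{k+1}(\bs q)+D_k\le V_k(\bs q)+\|\tilde{\bs s}^k-\bs q\|^2-\|\bs s^k-\bs q\|^2.$$
\end{lemma}
\begin{proof}
Fix $i$ and $k$ and omit these indices. Each $b_l$ equals $\theta_l(v-c_l)$ for some $\theta_l\in[0,1]$. As $\gamma\le1$ and $\sum_l\mu_l=1$, the new points are convex combinations of $v$ and the old anchors. The first claim follows by induction.

If $b_l\ne0$, then $\|v-c_l\|=\|b_l\|+r_l$. Hence, in all cases,
$$\langle b_l,v-c_l\rangle=\|b_l\|^2+r_l\|b_l\|.$$
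The last two lines of \eqref{eq_anchor} change $\|v-q\|^2+\sum_l\mu_l\|c_l-q\|^2$ by
\begin{align*}
&-2\gamma\textstyle\sum_l\mu_l\langle b_l,v-c_l\rangle+\gamma^2\|\sum_l\mu_lb_l\|^2+\gamma^2\sum_l\mu_l\|b_l\|^2\\
&\quad\le-2\gamma\textstyle\sum_l\mu_lr_l\|b_l\|-2\gamma(1-\gamma)\sum_l\mu_l\|b_l\|^2,
\end{align*}
by Jensen's inequality. Also $\|v-q\|\le\|\tilde s-q\|$, since $q\in\BB(s^0,\rho)$. It remains to sum over the agents and to note that the norm of a stacked vector is at most the sum of the norms of its blocks.
\end{proof}

The decrease $D_k$ is linear in the displacements of the anchors. Summability of $D_k$ therefore means that every anchor travels a finite distance. This is what drives the main result.

\begin{theorem}\label{th_main}
Let Assumptions \ref{ass_slater}--\ref{ass_error} hold. Suppose that $\rho_k^3\alpha_k=o(\delta_k^2)$, or that $\FF$ is Lipschitz continuous on $\bs\Omega$. Then, with probability one, the sequence $(\bs x^k)$ of Algorithm~\ref{algo_1} has a limit, and this limit is a v-SGNE of \eqref{eq_game}.\fineass
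\end{theorem}
\begin{proof}
Each $v_i^k$ lies on the segment between $u_i^0$ and $\tilde u_i^k$. By Lemma~\ref{lem_anchor}, $\bs x^k\in\bs\Omega$ and $\|\bs u^k\|\le C\rho_k$, so $\|\FF(\bs x^k)\|\le C\rho_k$. Suppose that
\begin{equation}\label{eq_comp}
\bs p\in\bs\Omega,\quad g(\bs p)\le-N\delta_k\mathbf 1,\quad\|T(\bs p)-\bs u^0\|\le\rho_k,
\end{equation}
and let $\bs q=T(\bs p)$. For large $k$, \eqref{eq_lift} and the two lemmas give
\begin{multline}\label{eq_basic}
V_{k+1}(\bs q)+D_k+\beta_k\|\bs\lambda^k\|^2\le V_k(\bs q)+C\rho_k^2\alpha_k^2\\
-2\alpha_k\langle\FF(\bs x^k)+\Delta^k,\bs x^k-\bs p\rangle+4\alpha_k^2\|\Delta^k\|^2.
\end{multline}

\emph{Step 1: infeasible iterates.} Let $\varphi(\bs x)=\langle\FF(\bs x),\bs x-\bs x^\circ\rangle$. We claim that, beyond a deterministic index,
\begin{equation}\label{eq_off}
-2\alpha_k\varphi(\bs x^k)\le\tfrac12\beta_k\|\bs\lambda^k\|^2+C\rho_k^5\alpha_k^2.
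\end{equation}
If $\nu_k=0$, this follows from Assumption~\ref{ass_minty}. Let $\nu_k>0$. The left side is at most $C\rho_k^2\alpha_k$, while $\beta_k\|\bs\lambda^k\|^2\ge\delta_k^2/\rho_k$ by Lemma~\ref{lem_forward}(i). This proves \eqref{eq_off} when $\rho_k^3\alpha_k=o(\delta_k^2)$.

If instead $\FF$ is Lipschitz continuous, then $\varphi$ is $C\rho_k$-Lipschitz on the segment between $\bs x^k$ and $\check{\bs x}$. Since $\varphi(\check{\bs x}^k)\ge0$ and $\|\bs x^k-\check{\bs x}^k\|\le C\rho_k\nu_k$, the left side of \eqref{eq_off} is at most $C\rho_k^2\alpha_k\|\bs\lambda^k\|$. Young's inequality gives the claim.

\emph{Step 2: summability.} Let
$$\bs p^k=\bs x^\circ+(N\delta_k/\vartheta)(\check{\bs x}-\bs x^\circ),\qquad\bs q^k=T(\bs p^k).$$
By convexity, $\bs p^k$ satisfies \eqref{eq_comp} for large $k$. The numbers $\eta_k=\|\bs q^k-\bs q^{k-1}\|\le C(\delta_{k-1}-\delta_k)$ are summable. Put $W_k=V_k(\bs q^{k-1})$. From $(t+\eta)^2\le(1+\eta)(t^2+\eta)$ we get
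$$V_k(\bs q^k)\le(1+\eta_k)(W_k+2\eta_k).$$
Moreover, $|\langle\FF(\bs x^k),\bs p^k-\bs x^\circ\rangle|\le C\rho_k\delta_k$. Thus \eqref{eq_basic} and \eqref{eq_off} yield, for large $k$,
\begin{equation}\label{eq_rs}
\EEk{W_{k+1}+D_k}\le(1+\eta_k)W_k-\tfrac12\beta_k\|\bs\lambda^k\|^2+\chi_k,
\end{equation}
where
$$\chi_k=C(\eta_k+\rho_k^5\alpha_k^2+\rho_k\alpha_k\delta_k)+4\alpha_k^2\EEk{\|\Delta^k\|^2}$$
is a.s. summable. By the Robbins--Siegmund theorem, a.s. $\sum_k\beta_k\|\bs\lambda^k\|^2<\infty$ and $\sum_k\EEk{D_k}<\infty$. Hence $\sum_kD_k<\infty$ a.s.

\emph{Step 3: the iterates converge.} Fix a sample path with $\sum_kD_k<\infty$. For each $l$, the sequence $(\bs c_l^k)_k$ has finite length, and thus a limit $\bar{\bs c}_l$. Since $\gamma_k=1$,
\begin{equation}\label{eq_close}
\|\bs v^k-\bs c_l^{k+1}\|\le\sqrt Nr_l\quad\text{whenever }l\le M_k.
\end{equation}
It follows that $\limsup_k\|\bs v^k-\bar{\bs c}_l\|\le\sqrt Nr_l$ for every $l$, so $(\bs v^k)$ is a Cauchy sequence. By Lemma~\ref{lem_anchor}, the anchors are then bounded uniformly in $k$ and $l$. Next,
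\begin{equation}\label{eq_recoil}
\|\bs u^{k+1}-\bs v^k\|\le S_k\coloneqq\textstyle\sum_l\mu_l\|\bs c_l^{k+1}-\bs c_l^k\|,
\end{equation}
and $S_k\to0$ by dominated convergence. Therefore $(\bs u^k)$ converges. Let $\bar{\bs x}\in\bs\Omega$ be the limit of $(\bs x^k)$.

\emph{Step 4: the limit is an equilibrium.} Since $2\alpha_k\le\beta_k+\rho_k\alpha_k^2$, we have $\sum_k\beta_k=\infty$. By Step 2, $\liminf_k\|\bs\lambda^k\|=0$, and Lemma~\ref{lem_forward}(i) gives $\bar{\bs x}\in\bs{\mc X}$.

Now fix $\bs p\in\bs\Omega$ with $g(\bs p)<0$. It satisfies \eqref{eq_comp} for large $k$. By Assumption~\ref{ass_error} and the a.s. boundedness of $(\bs x^k)$, the series $\sum_k\alpha_k\langle\Delta^k,\bs x^k-\bs p\rangle$ and $\sum_k\alpha_k^2\|\Delta^k\|^2$ converge a.s. Summing \eqref{eq_basic} shows that the partial sums of
$$\textstyle\sum_k\alpha_k\langle\FF(\bs x^k),\bs x^k-\bs p\rangle$$
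are a.s. bounded above. The inner products tend to $\langle\FF(\bar{\bs x}),\bar{\bs x}-\bs p\rangle$ and $\sum_k\alpha_k=\infty$, so this limit is nonpositive a.s. By Assumption~\ref{ass_slater} and convexity, a countable set of such points $\bs p$ is dense in $\bs{\mc X}$. Hence $\bar{\bs x}$ solves \eqref{eq_svi} a.s.
\end{proof}

\begin{remark}
The choice
$$\alpha_k=(k+1)^{-a},\quad\delta_k=(k+1)^{-1/3},\quad\rho_k=\log(k+3)$$
with $a\in(2/3,1]$ meets all the conditions on the parameters, whatever the game. If $\FF$ is Lipschitz continuous, one may also take $\delta_k=0$ and any $a\in(1/2,1]$. The number $M_k$ of anchors may grow as slowly as desired. Finally, as $\|\bs x^k\|\le C\rho_k$, Assumption~\ref{ass_error} holds for unbiased samples with $\EEk{\|\Delta^k\|^2}\le C(1+\|\bs x^k\|^2)$.\fineass
\end{remark}

\subsection{Extension to weak Minty solutions}
We now allow the Minty inequality to fail by a quadratic term, following \cite{diakonikolas2021,alacaoglu2024}.

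\begin{assumption}[One weak Minty solution]\label{ass_weak}
There are $\bs x^\circ\in\bs{\mc X}$, $\kappa\ge0$ and $\epsilon>0$ with $\kappa\epsilon<1$, such that $\FF+\epsilon\op{Id}$ is strongly monotone on $\bs\Omega$ and
$$\langle\bs a,\bs x-\bs x^\circ\rangle\ge-\kappa\|\bs a\|^2$$
for all $\bs x\in\bs{\mc X}$ and $\bs a\in\FF(\bs x)+\op N_{\bs{\mc X}}(\bs x)$.\fineass
\end{assumption}

If $\FF$ is $\ell_\FF$-Lipschitz continuous, a suitable $\epsilon$ exists for every $\kappa<1/\ell_\FF$. This is the range in which \cite{alacaoglu2024} bounds the residual. Algorithm~\ref{algo_2} uses a Tikhonov term of constant weight $\epsilon$ with a slowly moving center $y_i$, and applies the anchor step to that center.

\begin{algorithm}[t]
\caption{Tikhonov relaxation with an anchored center}\label{algo_2}
\smallskip
\textbf{Initialization}: $u_i^0\in\Omega_i\times\RR^m$, $y_i^0=x_i^0$.\\
\textbf{Iteration} $k$: Agent $i$ performs
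\begin{enumerate}
\item the forward step \eqref{eq_forward} with $f_i^k=\hat F_i^k+\epsilon(x_i^k-y_i^k)$ and $\delta_k=0$, and sets $u_i^{k+1}=\tilde u_i^k$;
\item the anchor step \eqref{eq_anchor} on the variable $s_i=y_i$, with $\tilde s_i^k=y_i^k+\gamma_k(x_i^k-y_i^k)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th_weak}
Let Assumptions \ref{ass_slater}--\ref{ass_cost} and \ref{ass_graph}--\ref{ass_weak} hold, and let
$$\textstyle\sum_k\gamma_k=\infty,\quad\gamma_k=o(\alpha_k),\quad\sum_k\rho_k^2\gamma_k^2/\alpha_k<\infty.$$
Then the sequence $(\bs x^k)$ of Algorithm~\ref{algo_2} converges a.s. to a v-SGNE of \eqref{eq_game}.\fineass
\end{theorem}

For instance, one may take $\gamma_k=(k+1)^{-1}$, $\rho_k=\log(k+3)$ and $\alpha_k=(k+1)^{-a}$ with $a\in(1/2,1)$.

\begin{proof}
Let $\FF_{\bs y}(\bs x)=\FF(\bs x)+\epsilon(\bs x-\bs y)$. This mapping is continuous and $\sigma$-strongly monotone for some $\sigma>0$, so its variational inequality on $\bs{\mc X}$ has a unique solution $P(\bs y)$ \cite[Th.~2.3.3]{facchinei2003}. Adding the inequalities for two centers shows that $P$ is $(\epsilon/\sigma)$-Lipschitz continuous. Its fixed points solve \eqref{eq_svi}. Put $\bs p^k=P(\bs y^k)$. By Lemma~\ref{lem_anchor}, $\|\bs y^k\|\le C\rho_k$, and so $\|\bs p^k\|\le C\rho_k$.

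\emph{Step 1: $\bs x^k$ tracks $\bs p^k$.} For $\bs p\in\bs{\mc X}$, the closed convex set $Q(\bs p)=\{(\bs p,\bs z):h(\bs p,\bs z)\le0\}$ is nonempty by \eqref{eq_lift}. Hoffman's bound for $\mathbf L$ and the Lipschitz continuity of $G$ give, for all $\bs u$ and all $\bs p\in\bs{\mc X}$,
\begin{equation}\label{eq_hoffman}
\op{dist}(\bs u,Q(\bs p))\le C\big(\|\bs x-\bs p\|+\|[h(\bs u)]_+\|\big).
\end{equation}
Let $\bs q^k$ be the projection of $\bs u^k$ onto $Q(\bs p^k)$ and $e_k=\|\bs u^k-\bs q^k\|$. Then
\begin{equation}\label{eq_e}
\|\bs x^k-\bs p^k\|\le e_k\le C(\|\bs x^k-\bs p^k\|+\|\bs\lambda^k\|).
\end{equation}
Testing the variational inequality of $\bs p^k$ at $\check{\bs x}^k\in\bs{\mc X}$ gives
\begin{align*}
\langle\FF_{\bs y^k}(\bs p^k),\bs x^k-\bs p^k\rangle&\ge-\tfrac{\nu_k}{\vartheta}\langle\FF_{\bs y^k}(\bs p^k),\check{\bs x}-\bs p^k\rangle\\
&\ge-C\rho_k^2\|\bs\lambda^k\|.
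\end{align*}
Also $\|\FF_{\bs y^k}(\bs x^k)\|\le C(\|\bs x^k-\bs p^k\|+\rho_k)$. We insert these bounds in Lemma~\ref{lem_forward}(ii), and use strong monotonicity and Young's inequality. For large $k$, we obtain
\begin{multline*}
\EEk{\|\bs u^{k+1}-\bs q^k\|^2}\le e_k^2-\tfrac12\beta_k\|\bs\lambda^k\|^2\\
-\sigma\alpha_k\|\bs x^k-\bs p^k\|^2+\chi_k,
\end{multline*}
where now $\chi_k=C\rho_k^5\alpha_k^2+4\alpha_k^2\EEk{\|\Delta^k\|^2}$. Eventually $\alpha_k\le\beta_k$, so by \eqref{eq_e} the right side is at most $(1-3\sigma'\alpha_k)e_k^2+\chi_k$ for a constant $\sigma'>0$.

Since $y_i^k$, $v_i^k$ and the anchors of agent $i$ lie in $\BB(y_i^0,\rho_k)$, we have $\|\bs v^k-\bs y^k\|\le\gamma_k\|\bs x^k-\bs y^k\|$ and $\|\bs y^{k+1}-\bs v^k\|\le C\gamma_k\rho_k$. Hence $\|\bs y^{k+1}-\bs y^k\|\le C\gamma_k(e_k+\rho_k)$. Applying \eqref{eq_hoffman} to $\bs q^k$ and $Q(\bs p^{k+1})$ gives
$$e_{k+1}\le\|\bs u^{k+1}-\bs q^k\|+C\gamma_k(e_k+\rho_k),$$
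and therefore
$$e_{k+1}^2\le(1+\sigma'\alpha_k)\|\bs u^{k+1}-\bs q^k\|^2+C\tfrac{\gamma_k^2}{\alpha_k}(e_k^2+\rho_k^2).$$
As $\gamma_k=o(\alpha_k)$, for large $k$ we arrive at
$$\EEk{e_{k+1}^2}\le(1-\sigma'\alpha_k)e_k^2+2\chi_k+C\rho_k^2\gamma_k^2/\alpha_k.$$
By the Robbins--Siegmund theorem, a.s. $\sum_k\alpha_ke_k^2<\infty$ and $e_k\to0$. The Cauchy--Schwarz inequality then gives $\sum_k\gamma_k\rho_ke_k<\infty$. We fix a sample path with these properties.

\emph{Step 2: summability.} By the definition of $\bs p^k$, the vector $\epsilon(\bs y^k-\bs p^k)$ belongs to $\FF(\bs p^k)+\op N_{\bs{\mc X}}(\bs p^k)$. Assumption~\ref{ass_weak} gives
$$\langle\bs y^k-\bs p^k,\bs y^k-\bs x^\circ\rangle\ge(1-\kappa\epsilon)\|\bs y^k-\bs p^k\|^2.$$
Expanding $\|\tilde{\bs s}^k-\bs x^\circ\|^2$ in Lemma~\ref{lem_anchor}, we find for large $k$
\begin{multline*}
V_{k+1}(\bs x^\circ)+D_k+2(1-\kappa\epsilon)\gamma_k\|\bs y^k-\bs p^k\|^2\\
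\le V_k(\bs x^\circ)+C\gamma_k\rho_ke_k+C\gamma_k^2(e_k^2+\rho_k^2).
\end{multline*}
The last two terms are summable. Thus $(\bs y^k)$ is bounded, $\sum_kD_k<\infty$ and $\sum_k\gamma_k\|\bs y^k-\bs p^k\|^2<\infty$. In particular, every anchor has finite length and converges.

\emph{Step 3: convergence.} The sequences $(\bs p^k)$, $(\bs x^k)$, $(\bs v^k)$ and all anchors are now uniformly bounded. Fix $i$ and $l$, and let $\phi_k=[\|y_i^k-c_{i,l}^k\|-r_l]_+$. For a constant $R$ that depends on the path, $\|v_i^k-y_i^k\|\le R\gamma_k$ and $|\phi_{k+1}-\phi_k|\le R\gamma_k$. Once $M_k\ge l$, we have
$$\gamma_k\phi_k\le\|c_{i,l}^{k+1}-c_{i,l}^k\|+R\gamma_k^2,$$
so $\sum_k\gamma_k\phi_k<\infty$. If $\phi_k\ge2\varepsilon>0$, then $\phi_j\ge\varepsilon$ for all $j\ge k$ with $\gamma_k+\dots+\gamma_{j-1}\le\varepsilon/R$. As $\sum_j\gamma_j=\infty$, this forces $\sum_{j\ge k}\gamma_j\phi_j\ge\varepsilon^2/R$, which is impossible for large $k$. Hence $\phi_k\to0$.

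It follows that $\limsup_k\|y_i^k-\lim_jc_{i,l}^j\|\le r_l$ for all $i$ and $l$, so $\bs y^k$ has a limit $\bar{\bs y}$. By Step 2, $\liminf_k\|\bs y^k-P(\bs y^k)\|=0$, and thus $\bar{\bs y}=P(\bar{\bs y})$ is a v-SGNE. Finally, $\bs x^k\to\bar{\bs y}$ by \eqref{eq_e}.
\end{proof}

\subsection{Convergence rate}
We return to Algorithm~\ref{algo_1}. For bounded $\bs\Omega$ and $\bs x\in\bs\Omega$, let
\begin{align*}
\op{gap}(\bs x)&=\textstyle\max_{\bs p\in\bs{\mc X}}\langle\FF(\bs x),\bs x-\bs p\rangle,\\
\op{err}(\bs x)&=[\op{gap}(\bs x)]_++\|[g(\bs x)]_+\|_\infty.
\end{align*}
The error vanishes exactly at the v-SGNE. By convexity, it also bounds what any agent can gain from a feasible unilateral deviation.

\begin{theorem}\label{th_rate}
Let Assumptions \ref{ass_slater}--\ref{ass_graph} hold, with $\bs\Omega$ bounded and $\FF$ Lipschitz continuous. Let $\EEk{\Delta^k}=0$ and $\EEk{\|\Delta^k\|^2}\le C$. Run Algorithm~\ref{algo_1} with $\delta_k=0$, $\rho_k=\log(k+3)$, $\alpha_k=(k+3)^{-1/2}\rho_k^{-4}$ and $M_k=\lceil\frac14\log_2(k+3)\rceil$. Then $(\bs x^k)$ converges a.s. to a v-SGNE, and
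$$\frac1K\sum_{k<K}\EE[\op{err}(\bs x^k)]=O(K^{-1/4}\log^6K).\eqno\square$$
\end{theorem}
\begin{proof}
Theorem~\ref{th_main} applies. In \eqref{eq_rs}, $\eta_k=0$ and $\chi_k$ has a deterministic summable bound. Taking expectations gives, for some $k_0$,
\begin{equation}\label{eq_budget}
\EE\big[\textstyle\sum_{k\ge k_0}(D_k+\beta_k\|\bs\lambda^k\|^2)\big]\le C.
\end{equation}
By Young's inequality, $\EE[\sum_{k\ge k_0}\alpha_k\|\bs\lambda^k\|]\le C$ as well.

Let $K$ be large. Split $[K,2K)$ into at most $\lceil\sqrt K\rceil$ integer intervals $I=[t,t')$ of length at most $\lceil\sqrt K\rceil$, so that $\sum_{k\in I}\alpha_k\le C$. With $S_k$ as in \eqref{eq_recoil}, put
$$\omega_I=\textstyle\max_{t\le k\le t'}\|\bs u^k-\bs u^t\|+\sum_{k\in I}S_k.$$
Let $l=M_{K-1}$. For $k\ge K$, \eqref{eq_close} and \eqref{eq_recoil} give $\|\bs u^k-\bs c_l^k\|\le\sqrt Nr_l+S_{k-1}$. Moreover, $\|\bs c_l^{k+1}-\bs c_l^k\|\le S_k/\mu_l$. Hence
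$$\omega_I\le2\sqrt Nr_l+3\mu_l^{-1}\textstyle\sum_{k=t-1}^{t'-1}S_k.$$
Here $r_l\le K^{-1/4}$, $\mu_l^{-1}\le C\log^2K$, and $S_k\le2^{M_k}D_k\le CK^{1/4}D_k$ for $k<2K$. By \eqref{eq_budget},
\begin{equation}\label{eq_osc}
\EE\big[\textstyle\sum_I\omega_I\big]\le CK^{1/4}\log^2K.
\end{equation}

For each $I$, let $\bs p_I$ be an $\mc F_t$-measurable maximizer in $\op{gap}(\bs x^t)$. The functions $\bs x\mapsto\langle\FF(\bs x),\bs x-\bs p\rangle$ are Lipschitz continuous on $\bs\Omega$, uniformly in $\bs p\in\bs{\mc X}$. Testing with $\check{\bs x}^k$ shows that $\op{gap}(\bs x^k)\ge-C\|\bs\lambda^k\|$. Therefore, for $k\in I$,
\begin{equation}\label{eq_err}
\op{err}(\bs x^k)\le\langle\FF(\bs x^k),\bs x^k-\bs p_I\rangle+C\omega_I+C\|\bs\lambda^k\|.
\end{equation}
Since $T(\bs{\mc X})$ is bounded, \eqref{eq_basic} holds on $I$ with $\bs q_I=T(\bs p_I)$, and its term that is linear in $\Delta^k$ has mean zero. Furthermore,
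$$V_k(\bs q)=V_k(0)-2\big\langle\bs u^k+\textstyle\sum_j\mu_j\bs c_j^k,\bs q\big\rangle+2\|\bs q\|^2,$$
so $V_t(\bs q_I)-V_{t'}(\bs q_I)\le V_t(0)-V_{t'}(0)+C\omega_I$. We sum \eqref{eq_basic} over $k\in I$ and then over $I$, and use \eqref{eq_err}:
$$\EE\Big[\sum_{k=K}^{2K-1}\alpha_k\op{err}(\bs x^k)\Big]\le C\Big(1+\EE[V_K(0)]+\EE\Big[\sum_I\omega_I\Big]\Big).$$
We have $V_K(0)\le C\log^2K$ and $\alpha_k^{-1}\le CK^{1/2}\log^4K$ for $k<2K$. By \eqref{eq_osc},
$$\textstyle\sum_{k=K}^{2K-1}\EE[\op{err}(\bs x^k)]\le CK^{3/4}\log^6K.$$
Summing over dyadic values of $K$ completes the proof.
\end{proof}

\begin{remark}
Up to logarithms, a uniformly chosen iterate has expected error $\varepsilon$ after $\varepsilon^{-4}$ samples per agent. The same exponent appears in the residual bounds of the centralized nonmonotone methods \cite{iusem2017,alacaoglu2024,alacaoglu2026}. Theorem~\ref{th_rate} is not a last-iterate rate. Such a rate is proved in \cite{kim2026} for monotone problems, with projections onto the whole feasible set.\fineass
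\end{remark}

\subsection{Discussion on the moving anchors}
A standard proof of convergence shows that the distance to every solution converges, and then applies this fact to a cluster point. Assumption~\ref{ass_minty} controls only the distance to $\bs x^\circ$, which leaves the iterates free to drift along a sphere. The anchors rule this out. By Lemma~\ref{lem_anchor}, dragging anchor $l$ over a given distance lowers $V_k$ by a fixed amount, however slowly it is done. The proof never needs the limit to be a Minty solution.

Several ingredients come from earlier work. With $\gamma_k=1$, the motion of an anchor is the play operator of hysteresis theory \cite{krasnoselskii1989}. Bounding the oscillations at countably many scales is the idea of Doob's upcrossing argument. A single moving anchor with a linear pull appears in \cite{malitsky2020,franci2022,gadjov2023}; it gives a decrease that is quadratic in the displacement, which does not imply finite length. Pairing short gradient steps with long feasibility steps is as in \cite{nedic2011}, and multiplier-free schemes for deterministic games are studied in \cite{tatarenko2026,tatarenko2026b}. The growing balls are a form of expanding truncation \cite{chen2002}. Apart from its anchors, Algorithm~\ref{algo_2} is a two-time-scale version of the inexact resolvent iteration in \cite{alacaoglu2024}. What we add is the coupling \eqref{eq_anchor} and its use to force convergence.

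Compared with \cite{fabiani2022}, there are three costs. Each agent stores $M_k$ further vectors, neighbors communicate twice per iteration, and the limit need not be a least-norm equilibrium.

\section{Analytical examples}\label{sec_examples}
We first apply \cite[Alg.~1]{fabiani2022} to the market \eqref{eq_market}, with $g_i(x_i)=x_i-1$, unit gains and edge weight, and a common regularization $\epsilon_k$. For $\{i,j\}=\{1,2\}$, its decisions and multipliers obey
\begin{align*}
x_i^{k+1}&=\op{proj}_{[1/2,2]}\big(x_i^k-\alpha_k(\xi_i^k-x_j^k+\lambda_i^k+\epsilon_kx_i^k)\big),\\
\lambda_i^{k+1}&=\big[\lambda_i^k+\alpha_k(x_i^k-1-\epsilon_k\lambda_i^k+z_i^k-z_j^k-\lambda_i^k+\lambda_j^k)\big]_+.
\end{align*}
The update of $z_i$ plays no role below.

\begin{proposition}
Let $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\epsilon_k\to0$, and let all samples be independent. From any initial point, the probability that $(\bs x^k,\bs\lambda^k)$ converges to the equilibrium and its multiplier, $(\mathbf 1,\mathbf 1)$, is zero.\fineass
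\end{proposition}
\begin{proof}
Let $\varpi=e^{\mathrm i\pi/3}$, so that $\varpi^2=\varpi-1$, and put
$$\zeta_k=x_1^k+x_2^k+\varpi^2(\lambda_1^k+\lambda_2^k).$$
On the event of convergence, $\zeta_k$ is bounded and the projections are inactive from some index $K$ on. For $k\ge K$, adding the updates gives
$$\zeta_{k+1}=\pi_k\zeta_k-\alpha_k(\xi_1^k+\xi_2^k+2\varpi^2),$$
where $\pi_k=1+\alpha_k(\varpi-\epsilon_k)\ne0$. Since $|\pi_k|\ge1+\alpha_k/4$ eventually, $|\pi_K\cdots\pi_k|\to\infty$. Dividing by this product and passing to the limit yields
$$\zeta_K=\sum_{k\ge K}\frac{\alpha_k(\xi_1^k+\xi_2^k+2\varpi^2)}{\pi_K\cdots\pi_k}.$$
For fixed $K$ and fixed values of all other samples, at most one value of $\xi_1^K$ satisfies this identity. It therefore has probability zero, and a union bound over $K$ concludes the proof.
\end{proof}

In contrast, Theorems~\ref{th_main}--\ref{th_rate} all apply to this market.

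The second example concerns the third difficulty of the introduction. Identify $\RR^2$ with the complex plane, and consider the variational inequality of the Lipschitz mapping $F(x)=\mathrm i\,[|x|-1]_+\,x$ on the disc of radius $2$. The origin is a Minty solution. Run the exact extragradient method with a constant step $\alpha$, and let $t_k=|x^k|-1$. For small $t_k>0$ the projections are inactive, and one step multiplies $x^k$ by
$$1-\alpha^2t_kt_k'-\mathrm i\alpha t_k',\qquad t_k'=(1+t_k)\sqrt{1+\alpha^2t_k^2}-1.$$
Thus $t_{k+1}=t_k-\alpha^2t_k^2/2+O(t_k^3)$, and the argument of $x^k$ changes by $-\alpha t_k+O(t_k^2)$. If $t_0>0$ is small, then $t_k\sim2/(\alpha^2k)$, which is not summable. Every point of the unit circle is then a cluster point. So one Minty solution does not make the extragradient method converge, even without noise.

\section{Conclusion}
Distributed, single-sample equilibrium seeking in SGNEPs does not require a monotone or Lipschitz pseudogradient. With moving anchors, continuity, linear growth and one Minty solution on the feasible set give a.s. convergence of the whole sequence to a variational equilibrium. The same device handles weak Minty solutions, and for Lipschitz games on bounded sets with a Minty solution it gives an average error of order $K^{-1/4}$ up to logarithms. We do not know whether a fixed number of anchors would suffice.

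\end{document}
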